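# The Value of Communication in Personalized Federated $\mathcal X$-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is worth in the personalized federated $\mathcal X$-armed bandit problem when the local objectives differ by large but smooth functions. There are $M$ clients and $T$ rounds. The objectives on $[0,1]^D$ have smoothness $\alpha\le1$, their differences have smoothness $\beta\in(1,2]$, and the gradients of the differences are spread over $s\in[0,D]$ dimensions. With $d=D/\alpha$, the minimax regret is, up to logarithmic factors,
$$(MT)^{\frac{d+1}{d+2}}+MT^{\frac{q+1}{q+2}},\qquad q=\begin{cases}D/\beta-s(1-1/\beta)&\text{with communication,}\\ D/\alpha-s(1-1/\beta)&\text{without communication.}\end{cases}$$
A new algorithm, `Fed-TE`, attains the first rate with $O(\log T)$ exchanges and without knowing $s$. Below an explicit population size, clients that never communicate already obtain the full federated speed-up. Above it, communication gives a polynomial gain, which is lost if communication stops early.

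## 1 Introduction

In a federated $\mathcal X$-armed bandit, several clients optimize noisy black-box functions on a common continuous domain with the help of a server. A single client with near-optimality dimension $d$ can achieve regret $\widetilde O(T^{(d+1)/(d+2)})$ [3, 9]. `Fed-PNE` [11] improves the per-client regret by a factor $M^{-1/(d+2)}$ when all clients aim at the average objective.

Li, Song and Honorio [10] introduced the personalized problem, in which each client is judged on its own objective. Their algorithm `PF-PNE` uses a bound $\Delta$ on the difference between the local and global optimal values, and ends collaboration when its accuracy reaches $\Delta$. Its speed-up is stated for $\Delta=\widetilde O(T^{-1/(d+2)})$. Other works optimize a mixture of local and global objectives [1, 15], or exploit rewards that are close across clients in finite-armed and linear bandits [16, 18].

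Objectives can be closely related without being close. Base stations, for example, may share an irregular performance curve while paying different smooth energy costs. Then $\Delta$ is a constant and the maximizers are far apart. We ask two questions about this situation. Is a federated speed-up still possible? If so, how much of it is due to communication?

**Table 1.** Average regret per client, omitting logarithms. Rounds are counted per client–server pair, as in [10]. In the first two rows $d$ is a near-optimality dimension, whose worst-case value is $D/\alpha$, and $d_{\rm new}$ is the optimality-difference dimension of [10]. The dimensions in the last two rows are given in Definition 1, and both rows have matching lower bounds.

| Algorithm | Average regret | Commun. rounds | Heterogeneity |
|---|---|---|---|
| `HOO` [3] | $T^{\frac{d+1}{d+2}}$ | none | arbitrary |
| `PF-PNE` [10] | $M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{d_{\rm new}+1}{d_{\rm new}+2}}$ | $\widetilde O(M\log T)$ | vanishing $\Delta$ |
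| `Fed-TE` run separately (this work) | $M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{d_{\rm sil}+1}{d_{\rm sil}+2}}$ | none | smooth, any $\Delta$ |
| `Fed-TE` (this work) | $M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{d_{\rm fed}+1}{d_{\rm fed}+2}}$ | $O(M\log T)$ | smooth, any $\Delta$ |

The contributions are as follows.

- **The `Fed-TE` algorithm.** Clients form local teams and divide the exploration of the rough part of their objectives. The population pays for that part once, and each client pays only for a smooth problem.
- **A speed-up without communication.** Diverse clients cannot all have large near-optimal sets. This fact alone produces the factor $M^{-1/(d+2)}$, up to an explicit number of clients.
- **Matching lower bounds.** Both rates are optimal for all $M$ and $T$. We also bound the regret of algorithms that stop communicating early, which separates `Fed-TE` from `PF-PNE` by a polynomial factor.

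Several ingredients are borrowed. Smooth differences between rough functions are a standard model in transfer learning [6], and benefits of reward diversity have been studied in federated reinforcement learning [17]. Our counting lemma uses Minty's change of variables [14], in the spirit of its use in optimal transport [4, 13]. The algorithm uses barycentric spanners [2], rounding with a random offset as in replicable learning [7], and phased node elimination as in [10, 11]. The lower bounds start from the usual hidden-bump argument [5, 8].

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and use $|\cdot|$ for both Euclidean norm and cardinality. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $D$. The notation $\widetilde O$ also hides powers of $\log(MT)$ and dependence on the constants $\alpha,\kappa$ below.

### 2.1 Problem Setting

Let $\mathcal X=[0,1]^D$, $M\ge1$ and $T\ge2$. Client $m$ has a local objective $f_m:\mathcal X\to[0,1]$, whose maximum $f_m^*$ is attained at $x_m^*$. In round $t$ it pulls $x_{m,t}$ and receives a reward in $[0,1]$ with conditional mean $f_m(x_{m,t})$. The global objective is $\overline f=\frac1M\sum_mf_m$, and we call $u_m=f_m-\overline f$ the *personalization* of client $m$.

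An algorithm *stops communicating at $T_0$* if every later choice of a client depends only on a shared random seed, everyone's data from the first $T_0$ rounds, and that client's own data. It is *silent* if $T_0=0$. The case $T_0=T$ imposes no restriction.

### 2.2 Performance Measure

Let $\delta_m(x)=f_m^*-f_m(x)$. As in [10], the regret is
$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\delta_m(x_{m,t}).$$
We abbreviate $\Phi_q(n)=n^{(q+1)/(q+2)}$.

### 2.3 Hierarchical Partitioning

Fix known exponents $\alpha\in(0,1]$ and $\beta\in(1,2]$. For $h\ge0$ put
$$r_h=2^{-h},\qquad \eta_h=r_h^\beta,\qquad w_h=r_h^{\beta-1},\qquad \omega_h=2^{-\lceil\beta h/\alpha\rceil}.$$
Phase $h$ uses two dyadic partitions of $\mathcal X$: *blocks* of side $r_h$, and *nodes* of side $\omega_h\le r_h$. A node is always evaluated at its centre, and we use the same symbol for both. Note that $\eta_h^{1/\alpha}/2\le\omega_h\le\eta_h^{1/\alpha}$.

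### 2.4 Assumptions

**Assumption 1 (Local Smoothness).** For all $m,x,y$, we have $\delta_m(y)\le2\delta_m(x)+\|x-y\|_\infty^\alpha$.

**Assumption 2 (Smooth Personalization).** Each $u_m$ is differentiable, with $|\nabla u_m(x)|\le1$ and $|\nabla u_m(x)-\nabla u_m(y)|\le|x-y|^{\beta-1}$ for all $x,y$.

**Remark 2.1.** Assumption 1 follows from the smoothness assumption of [10] with dissimilarity $\|x-y\|_\infty^\alpha$. Assumption 2 replaces the similarity assumptions of [10]. It does not require the optimal values or the maximizers to be close.

**Assumption 3 (Diversity).** There are $s\in[0,D]$ and $\kappa\ge1$ such that, for all $x\in\mathcal X$, $p\in\mathbb R^D$ and $\rho>0$,
$$\big|\{m:|\nabla u_m(x)-p|\le\rho\}\big|\le\kappa(1+M\rho^s).$$

**Remark 2.2.** Assumption 3 always holds with $s=0$. It holds with a positive integer $s$ if, for example, $f_m(x)=g(x)-\langle p_m,x\rangle$ and the price vectors $p_m$ form a regular grid in a fixed $s$-dimensional cube.

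## 3 Algorithm and Analysis

**Challenges.** On a small block, two local objectives differ by an almost affine function. It is tempting to estimate that function and then pool the data. However, a client can only afford accurate measurements at its own near-optimal points, which may be too thinly spread to reveal a slope. Pooling only among clients that look alike is safe, but repeated sorting may break the population into too many groups. Finally, a few clients may have far more work than the others and hold up everyone.

### 3.1 The `Fed-TE` Algorithm

Federated Team Elimination uses the parameters
$$H=\lceil\log_2T\rceil,\qquad \tau_h=\lceil\eta_h^{-2}\log(2MT)\rceil,\qquad b_h=14D^2H\eta_h.$$
In phase $h$, client $m$ *measures* a node $x$ by pulling it $\tau_h$ times in a row and recording the average $y_m(x)$.

A *team* $(Q,A,C)$ consists of a block $Q$, a set $A$ of nodes in $Q$, and a set $C$ of clients. Teams with empty $A$ or $C$ are discarded. A client may belong to many teams, but to at most one on each block.

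**Algorithm 1: `Fed-TE`.** Start with the team $(\mathcal X,\{\mathcal X\},[M])$. Run the following steps for $h=1,2,\dots$, until time runs out or no team remains.

1. **Refine.** Replace each team $(Q,A,C)$ by teams $(Q',A',C)$, one for each child block $Q'$ of $Q$. Here $A'$ consists of the phase-$h$ nodes that lie in $Q'$ and in some node of $A$. Choose *anchors* $a_0,\dots,a_k\in A'$ spanning a simplex of maximal volume in the affine hull of $A'$. Thus $k\le D$.
2. **Calibrate.** Call `Schedule`. Each member $m$ of each team measures its anchors and reports the *signature* $\sigma_m=(y_m(a_i)-y_m(a_0))_{i=1}^k$.
3. **Split.** For each team, draw a fresh uniform $U\in[0,1]^k$. Partition the team's clients by the value of $\lfloor\sigma_m/(H\eta_h)+U\rfloor\in\mathbb Z^k$. Each part becomes a team with the same block, nodes and anchors.
4. **Survey.** Call `Schedule`. Divide the nodes of each team evenly among its members. The member $m$ assigned to $x$ measures it and reports $v(x)=y_m(x)-y_m(a_0)$. The server announces $v^*=\max_{x\in A}v(x)$ to the team.
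5. **Eliminate.** Each team deletes the nodes with $v(x)<v^*-3b_h$. Each client $m$ gives each of its teams the score $y_m(a_0)+v^*$. It leaves the teams that score more than $3b_h$ below its best.

**Algorithm 2: `Schedule`.**

1. Set $W=\sum_{\rm teams}\big((D+1)|C|+|A|\big)$ and $L=\sqrt{W\tau_hT/M}$.
2. Define the load of client $m$ as $\ell_m=\sum_{{\rm teams}\ni m}(D+1+|A|/|C|)$.
3. While some client has $\tau_h\ell_m>L$, *retire* it and recompute the loads, keeping $L$ fixed. A retired client picks any node of one of its teams, leaves all teams, and pulls that node until time $T$.
4. Allot $\lfloor L\rfloor$ rounds to the calling step. A client that finishes its measurements early pulls any node of its teams.

In either step a remaining client needs at most $\ell_m$ measurements, so the allotted rounds suffice. Each phase takes three exchanges with the server. Clients upload only differences of averages and the teams they leave.

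### 3.2 Theoretical Analysis

**Definition 1 (Personalization Dimensions).** Let
$$d=\frac D\alpha,\qquad d_{\rm sil}=\frac D\alpha-s\Big(1-\frac1\beta\Big),\qquad d_{\rm fed}=\frac D\beta-s\Big(1-\frac1\beta\Big).$$
Then $0\le d_{\rm fed}<d_{\rm sil}\le d$.

**Theorem 3.1.** *Under Assumptions 1–3, `Fed-TE` uses $O(\log T)$ exchanges and, without knowing $s$ or $\kappa$, satisfies*
$$\mathbb E[R(T)]=\widetilde O\big(\Phi_d(MT)+M\Phi_{d_{\rm fed}}(T)\big).$$

**Remark 3.1.** For $s=0$ the second term is $MT^{(D+\beta)/(D+2\beta)}$, the cost of $M$ separate $\beta$-smooth bandits [12]. Thus a large federation achieves the rate for smooth objectives, although none of its objectives need be smooth.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and each client runs its own copy of `Fed-TE` with $M=1$. This silent algorithm satisfies*
$$\mathbb E[R(T)]=\widetilde O\big(\Phi_d(MT)+M\Phi_{d_{\rm sil}}(T)\big).$$

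**Theorem 3.3.** *There is $\kappa_0=\kappa_0(D)$ such that the following holds for all $\kappa\ge\kappa_0$ and all $\alpha,\beta,s,M,T$. Suprema are over instances satisfying Assumptions 1–3.*

*(i) Every algorithm has* $\ \sup\mathbb E[R(T)]\gtrsim\Phi_d(MT)+M\Phi_{d_{\rm fed}}(T)$.

*(ii) Every algorithm that stops communicating at $T_0$ has*
$$\sup\mathbb E[R(T)]\gtrsim MT\min\Big\{(MT_0)^{-\frac1{d+2}},\ T^{-\frac1{d_{\rm sil}+2}}\Big\}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Taking $T_0=0$ in (ii), where the first entry of the minimum is read as $\infty$, gives the following.

**Corollary 3.1.** *For fixed $\kappa\ge\kappa_0$ and up to logarithmic factors, the minimax regret is $\Phi_d(MT)+M\Phi_{d_{\rm fed}}(T)$ over all algorithms, and $\Phi_d(MT)+M\Phi_{d_{\rm sil}}(T)$ over silent algorithms.*

**Remark 3.2 (Three Regimes).** Let $M_0=T^{(d-d_{\rm sil})/(d_{\rm sil}+2)}$ and $M_1=T^{(d-d_{\rm fed})/(d_{\rm fed}+2)}$.

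- For $M\le M_0$, the minimax average regret falls like $M^{-1/(d+2)}$ with or without communication. The gain comes from the geometry of the population, whose near-optimal sets have small total volume.
- For $M_0\le M\le M_1$, it keeps falling at this rate only if the clients communicate.
- For $M\ge M_1$, further clients bring no polynomial gain.

In particular, improving on the worst-case single-client rate by $M^{-1/(d+2)}$ does not by itself show that collaboration helped.

**Remark 3.3 (Duration of Communication).** Suppose $M\le M_1$ and $M$ is polynomially larger than $M_0$. By Theorem 3.3(ii), a near-optimal algorithm must still be communicating at time $T/\mathrm{polylog}(T)$.

For example, take $D=s=\beta=2$, $\alpha=1$ and $M=T$. The hard instances have $\Delta\gtrsim1$ (Appendix C.3). With any valid $\Delta$, the collaborative stage of `PF-PNE` therefore has bounded depth and lasts $O(\log T)$ rounds. Its worst-case average regret is then $\Omega(T^{2/3})$, while that of `Fed-TE` is $\widetilde O(T^{1/2})$.

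## 4 Discussions and Conclusions

Under smooth personalization, the two-term form of the regret bound in [10] is exact, even when $\Delta$ is constant. Communication and diversity act separately on the second dimension: communication replaces $D/\alpha$ by $D/\beta$, and diversity subtracts $s(1-1/\beta)$.

The results are theoretical, and the constants, which grow quickly with $D$, are not optimized. The rates are worst-case over the class, and Assumption 2 is not implied by the assumptions of [10]. The optimal rates for $\beta>2$ remain open, as does adaptation to unknown $\alpha$ and $\beta$.

## Appendix A: Notations and Useful Lemmas

### A.1 Notations

- $K=1064D^2H$, so that $K\eta_h=76b_h$.
- $z_Q$ is the centre of the block $Q$.
- $W_h$ is the sum of $W$ over the calls to `Schedule` in phase $h$, or $0$ if there are none.
- A phase-$h$ measurement is *accurate* if $|y_m(x)-f_m(x)|\le\eta_h$. The event that all completed measurements are accurate is $G$.
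- $N_{m,h}$ is the number of phase-$h$ blocks that contain a point with $\delta_m\le K\eta_h$.
- Tile $\mathbb R^D$ by cubes $P$ of side $w_h$. For a phase-$h$ block $Q$, the *class* of $(Q,P)$ is $\{m:\nabla u_m(z_Q)\in P\}$. The pair is *live* if $\delta_m(x)\le K\eta_h$ for some $m$ in the class and some $x\in Q$. Classes and liveness are deterministic.

Assumption 2 gives the Taylor estimate
$$|u_m(y)-u_m(x)-\langle\nabla u_m(x),y-x\rangle|\le|y-x|^\beta.\tag{1}$$

### A.2 Supporting Lemmas

The first lemma says that an average block carries only polylogarithmically many live classes, however many clients there are.

**Lemma A.1 (Few Live Pairs).** *The number of live pairs in phase $h$ is $\lesssim K^{D/2}r_h^{-D}$. Consequently,*
$$\sum_mN_{m,h}\lesssim\kappa K^{D/2}r_h^{-D}(1+Mw_h^s).\tag{2}$$

**Proof.** Drop the index $h$. For each live pair choose a witness $(m,x)$, and set $p=\nabla u_m(x)$ and $\zeta=3x/r+p/w$. Since $|p|\le1$ and $w\ge r$, the points $\zeta$ lie in $\lesssim r^{-D}$ unit cubes. It suffices to show that each unit cube receives $\lesssim K^{D/2}$ pairs.

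For two witnesses $(m,x)$ and $(m',x')$,
$$f_m(x')-f_m(x)+f_{m'}(x)-f_{m'}(x')\le2K\eta.$$
The global objective cancels on the left. Put $\xi=(x-x')/r$ and $\pi=(p-p')/w$. Applying (1) and dividing by $\eta=rw$ gives
$$-\langle\pi,\xi\rangle\le2K+2|\xi|^\beta\le4K+2|\xi|^2.$$

If $\zeta$ and $\zeta'$ share a unit cube, then $|3\xi+\pi|\le\sqrt D$, so $-\langle\pi,\xi\rangle\ge3|\xi|^2-\sqrt D|\xi|$. Hence $|\xi|\le\sqrt D+2\sqrt K$, which leaves $\lesssim K^{D/2}$ possible blocks.

If the two pairs also share their block $Q$, then $|\xi|\le\sqrt D$ and so $|\pi|\le4\sqrt D$. By Assumption 2, $|\nabla u_m(z_Q)-\nabla u_{m'}(z_Q)|\le6\sqrt Dw$, which leaves $\lesssim1$ possible cubes $P$. This proves the first claim.

Finally, $\sum_mN_{m,h}$ is at most the total size of the classes of live pairs. Each class has $\lesssim\kappa(1+Mw^s)$ members by Assumption 3. $\square$

**Lemma A.2 (High Probability Event).** *At most $H$ phases are started, and $\mathbb P(G^c)\le1/(2MT)$.*

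**Proof.** If a client survives a call to `Schedule` in phase $h$, the step is allotted at least $\tau_h\ge4^h$ rounds. Since $4^H>T$, phase $H+1$ never starts.

Index the measurements by client and starting round, so there are at most $MT$ indices. Given the past, the Azuma–Hoeffding inequality bounds the failure probability of each by $2e^{-2\tau_h\eta_h^2}\le2(2MT)^{-2}$. A union bound finishes the proof. $\square$

**Lemma A.3 (Transfer within a Team).** *On $G$, after the survey of phase $h$, every member $m$ and node $x$ of a team satisfy*
$$|y_m(a_0)+v(x)-f_m(x)|\le b_h.$$

**Proof.** Let $m'$ be the member who surveyed $x$, and let $\varphi=f_m-f_{m'}=u_m-u_{m'}$. The left side is at most $|\varphi(x)-\varphi(a_0)|+3\eta_h$.

The two clients were not separated in step 3, so their signatures differ by at most $H\eta_h$ in each coordinate. Thus $|\varphi(a_i)-\varphi(a_0)|\le(H+4)\eta_h$.

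Write $x=\sum_i\lambda_ia_i$ with $\sum_i\lambda_i=1$. Replacing $a_i$ by $x$ multiplies the volume of the anchor simplex by $|\lambda_i|$, so maximality gives $|\lambda_i|\le1$. By (1), $\varphi$ is within $2D\eta_h$ of an affine function on the block. Therefore
$$|\varphi(x)-\varphi(a_0)|\le\Big|\varphi(x)-\sum_i\lambda_i\varphi(a_i)\Big|+\sum_{i\ge1}|\varphi(a_i)-\varphi(a_0)|\le\big(2D(D+2)+D(H+4)\big)\eta_h.$$
Adding $3\eta_h$ gives at most $14D^2H\eta_h$. $\square$

**Lemma A.4 (Optimality in Local Objectives).** *On $G$, from step 1 of phase $h$ to the end of that phase, every node in a team of client $m$ has $\delta_m\le K\eta_h$.*

**Proof.** We show by induction that at the end of phase $h$, for each unretired client $m$:

(a) some node in its teams contains $x_m^*$;

(b) all nodes in its teams have $\delta_m\le9b_h$.

Both hold for $h=0$, since $b_0\ge1$. Assume them for $h-1$. After refinement, Assumption 1 and $\eta_{h-1}\le4\eta_h$ give
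$$\delta_m\le18b_{h-1}+\eta_{h-1}\le76b_h$$
on every node in a team of $m$. This is the claim of the lemma.

One of these nodes, $x^\circ$, contains $x_m^*$, so $\delta_m(x^\circ)\le\eta_h\le b_h$. By Lemma A.3, the estimate $y_m(a_0)+v(x)$ is at least $f_m^*-2b_h$ at $x^\circ$. It is at most $f_m^*+b_h$ at every node of every team of $m$. Hence the team keeps $x^\circ$ and $m$ stays in that team, which proves (a).

A node that survives both eliminations has an estimate within $6b_h$ of the client's largest estimate. Its estimate is thus at least $f_m^*-8b_h$, and Lemma A.3 gives (b). $\square$

**Lemma A.5 (Few Teams).** *Let $n$ be the number of teams at either call to `Schedule` in phase $h\le H$, with $n=0$ if the call does not occur. Then $\mathbb E[n\mathbb 1_G]\lesssim K^{D/2}r_h^{-D}$.*

**Proof.** Fix a phase-$h$ pair $(Q,P)$ with class $\Gamma$. For $j\le h$, let $Q_j$ be the phase-$j$ block containing $Q$. Let $Z_j$ count the teams on $Q_j$ that meet $\Gamma$ just after the split of phase $j$. Set $Z_0=1$, and $Z_j=0$ if that split never occurs.

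Let $G_j$ be the event that all measurements completed before that split are accurate, with $G_j=G$ if it never occurs. Let $G_0$ be the sure event. Then $G\subseteq G_j\subseteq G_{j-1}$.

Each team on $Q_{j-1}$ has at most one child on $Q_j$, and clients only ever leave teams. So at most $Z_{j-1}$ teams on $Q_j$ meet $\Gamma$ just before the split of phase $j$. For $m,m'\in\Gamma$ and $x\in Q_j$,
$$|\nabla(u_m-u_{m'})(x)|\le\sqrt Dw_h+2(\sqrt Dr_j)^{\beta-1}\le3\sqrt Dw_j.$$
Thus $f_m-f_{m'}$ varies by at most $3D\eta_j$ on $Q_j$. On $G_j$, the signatures of the members of $\Gamma$ in any one team therefore lie in a cube of side $(3D+4)\eta_j\le7D\eta_j$.

An interval of length $\lambda$, shifted uniformly at random, meets $1+\lambda$ unit cells in expectation. So, given the past, the split puts these members into at most $(1+7D/H)^D$ teams in expectation. Since $G_j$ is determined before the offsets are drawn,
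$$\mathbb E[Z_j\mathbb 1_{G_j}]\le(1+7D/H)^D\,\mathbb E[Z_{j-1}\mathbb 1_{G_{j-1}}].$$
Iterating gives $\mathbb E[Z_j\mathbb 1_G]\le e^{7D^2}$ for all $j\le h$.

On $G$, Lemma A.4 shows that every team on a block $Q$ meets the class of some live pair $(Q,P)$. Hence $n$ is at most the sum over live pairs of $Z_{h-1}$ at the first call, and of $Z_h$ at the second. Now apply Lemma A.1. $\square$

**Lemma A.6 (Regret of the Schedule).** *On $G$,*
$$R(T)\le\widetilde O(1)\sum_{h=1}^H\min\big\{MT\eta_h,\sqrt{MTW_h}\big\}.$$

**Proof.** Consider one call to `Schedule` in phase $h$. Add up the loads of the clients it retires, each taken at the moment of retirement. A team that starts with client set $C$ contributes at most
$$(D+1)|C|+|A|\Big(1+\frac12+\dots+\frac1{|C|}\Big).$$
The total is therefore at most $W(1+\log M)$. Each of these loads exceeds $L/\tau_h$, so at most $(1+\log M)W\tau_h/L$ clients retire.

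Charge to this call all future pulls of the clients it retires, and all pulls of unretired clients during its step. Every pull is charged to exactly one call. The number charged here is at most $MT$, and also at most
$$ML+T(1+\log M)W\tau_h/L=(2+\log M)\sqrt{MTW\tau_h}.$$
By Lemma A.4 each of these pulls costs at most $K\eta_h$. To conclude, use $\eta_h\sqrt{\tau_h}\le\sqrt{2\log(2MT)}$ and sum over the calls. $\square$

## Appendix B: Main Proofs

For $n,\eta>0$ and $q\ge0$, comparing $\eta$ with $n^{-1/(q+2)}$ shows that $\min\{n\eta,\sqrt{n\eta^{-q}}\}\le\Phi_q(n)$. It follows that
$$\min\Big\{MT\eta,\ \sqrt{MT(\eta^{-d}+M\eta^{-q})}\Big\}\le\Phi_d(MT)+M\Phi_q(T).\tag{3}$$

### B.1 Proof of Theorem 3.1

A client belongs to at most one team on each block. On $G$, Lemma A.4 therefore gives $\sum_{\rm teams}|C|\le\sum_mN_{m,h}$ at both calls of phase $h$. Each team has at most $(r_h/\omega_h)^D$ nodes. By (2) and Lemma A.5,
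$$\mathbb E[W_h\mathbb 1_G]\lesssim K^{D/2}\big(\omega_h^{-D}+\kappa r_h^{-D}(1+Mw_h^s)\big)=\widetilde O\big(\eta_h^{-d}+M\eta_h^{-d_{\rm fed}}\big).$$
Here we used $r_h^{-D}\le\omega_h^{-D}\le2^D\eta_h^{-d}$ and $r_h^{-D}w_h^s=\eta_h^{-d_{\rm fed}}$.

The bound in Lemma A.6 is concave in $W_h$. Jensen's inequality and (3) now give the stated bound for $\mathbb E[R(T)\mathbb 1_G]$. By Lemma A.2, the event $G^c$ contributes at most $1/2$, and there are at most $3H$ exchanges. $\square$

### B.2 Proof of Theorem 3.2

Apply Lemmas A.2, A.4 and A.6 to the run of client $m$ alone. Assumption 2 is trivial for a single client, and $K$ is unchanged. On its own good event, the client has at most $N_{m,h}$ teams in phase $h$. Its value of $W_h$ is therefore at most the deterministic number
$$W_{m,h}=2(D+2)(r_h/\omega_h)^DN_{m,h}.$$
Summing over clients and using the Cauchy–Schwarz inequality,
$$\mathbb E[R(T)]\le\frac M2+\widetilde O(1)\sum_{h=1}^H\min\Big\{MT\eta_h,\ \sqrt{MT\textstyle\sum_mW_{m,h}}\Big\}.$$

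Inequality (2) is a property of the objectives and holds whatever algorithm is run. It gives
$$\sum_mW_{m,h}=\widetilde O\big(\eta_h^{-d}(1+Mw_h^s)\big)=\widetilde O\big(\eta_h^{-d}+M\eta_h^{-d_{\rm sil}}\big).$$
Now apply (3). $\square$

## Appendix C: Proof of Theorem 3.3

### C.1 The Instances

Fix $\varepsilon\in(0,1]$ and put
$$\omega=\varepsilon^{1/\alpha},\qquad r=\varepsilon^{1/\beta},\qquad w=\varepsilon/r,\qquad n=\big\lfloor\min\{M,w^{-s}\}^{1/D}\big\rfloor,\qquad J=n^D.$$
Then
$$\omega\le r\le\sqrt\varepsilon\le w\le1/n,\qquad J\le\min\{M,w^{-s}\},\qquad M/J\lesssim1+Mw^s.\tag{4}$$

**Faces.** Partition $\mathcal X$ into $J$ cubes $F_j$ of side $1/n$, called *faces*, with centres $z_j$. Let $F_j^\circ$ be the concentric cube of half the side. Divide the clients into $J$ groups, with sizes between $M/(2J)$ and $2M/J$. Define
$$q_j(x)=|x-z_j|^2-\min_i|x-z_i|^2\ge0.$$
This function vanishes on $F_j$. On $F_i^\circ$ with $i\ne j$, a coordinate in which $z_i$ and $z_j$ differ shows that
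$$q_j\ge\frac9{16n^2}-\frac1{16n^2}\ge\frac\varepsilon2.$$

**Ripples.** These make the members of a group diverse while barely changing their values. Let $V$ be the 1-periodic function with $V(0)=0$ and $V'(t)=\operatorname{dist}(t,\mathbb Z)-1/4$. Then $|V|\le1/32$. With $\nu=\lceil(2M/J)^{1/D}\rceil$, give the members of each group distinct points $\theta_m\in\{0,1/\nu,\dots,1-1/\nu\}^D$. Set
$$o_m(x)=\frac\varepsilon D\sum_{i=1}^DV(x_i/r+\theta_{m,i}).$$

**Bumps.** For a width $a\in\{\omega,r\}$, partition each $F_j^\circ$ into $N=(4\lceil1/(na)\rceil)^D$ equal cubes, called *sites*. By (4), their side lies in $[a/16,a/8]$, and
$$N\ge4,\qquad JN\ge a^{-D},\qquad N\ge a^{-D}w^s.\tag{5}$$
Fix a smooth $[0,1]$-valued function supported in the interior of the unit cube and equal to $1$ at its centre. Let $\psi_S$ be this function rescaled to the site $S$ and multiplied by $\varepsilon/2$.

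**Two families.** Rewards are independent Bernoulli variables, and $c=c(D)\le1/34$ is a small positive constant. Let client $m$ belong to group $j$.

- *Shared bumps* ($a=\omega$). Draw an independent uniform site $S_i$ in every face. Set $f_m=\frac12+c\,(o_m-q_j+\sum_i\psi_{S_i})$. The *target* of $m$ is $S_j$.
- *Private bumps* ($a=r$). Draw an independent uniform site $S_m$ in $F_j$ for every client. Set $f_m=\frac12+c\,(o_m-q_j+\psi_{S_m})$. The target of $m$ is $S_m$.

The expression in parentheses is at least $\varepsilon/2-\varepsilon/32$ at the centre of the target. It is at most $\varepsilon/32$ outside the target, because $q_j$ outweighs the bumps in other faces. So **every pull outside the target costs at least $c\varepsilon/4$.**

### C.2 Verification of the Assumptions

**Assumption 1.** The functions $q_j$ and $o_m$ have size and Lipschitz constant $\lesssim1$. Since $\varepsilon\le a^\alpha$, the bump term changes between $x$ and $y$ by
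$$\lesssim\varepsilon\min\{1,|x-y|/a\}\le|x-y|^\alpha.$$
For small $c$, we therefore have $f_m\in[1/4,3/4]$ and $|f_m(x)-f_m(y)|\le\|x-y\|_\infty^\alpha$. This implies Assumption 1.

**Assumption 2.** Up to a function common to all clients, $f_m$ equals $cg_m$, where
$$g_m(x)=2\langle z_j,x\rangle-|z_j|^2+o_m(x),$$
plus $\psi_{S_m}$ in the private family. The gradients of $o_m$ and of a private bump have size $\lesssim w$ and Lipschitz constant $\lesssim w/r$. Their increments are thus $\lesssim w\min\{1,|x-y|/r\}\le|x-y|^{\beta-1}$. Since $u_m=c\,(g_m-\frac1M\sum_{m'}g_{m'})$, Assumption 2 holds for small $c$.

**Assumption 3.** Fix $x$. The sites are disjoint, so the private gradients $\nabla\psi_{S_m}(x)$ take at most two values as $m$ varies. After translating $p$ and rescaling $\rho$, it suffices to prove
$$\big|\{m:|2z_{j(m)}+\nabla o_m(x)-p|\le\rho\}\big|\lesssim1+M\rho^s,$$
where $j(m)$ is the group of $m$.

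Since $|\nabla o_m|\le w\le1/n$, at most $(2+n\rho)^D$ groups contribute. Within a group, the condition confines each coordinate of $\theta_m$ to two arcs of $\mathbb R/\mathbb Z$ of length at most $2D\rho/w$. This is because $V'$ has two linear pieces, of slopes $\pm1$. So a group contributes $\lesssim1+(M/J)(\rho/w)^D$ clients, and never more than $2M/J$. Now use (4) and $s\le D$.

- If $\rho\le w$, the count is $\lesssim1+(1+Mw^s)(\rho/w)^D\lesssim1+M\rho^s$.
- If $w<\rho\le1$, it is $\lesssim(1+J\rho^D)M/J\lesssim1+Mw^s+M\rho^D\lesssim1+M\rho^s$.
- If $\rho>1$, it is at most $M$.

Thus every instance in both families satisfies Assumption 3 with a constant $\kappa_0(D)$.

### C.3 The Regret Bounds

Condition on all the random sites except one, which is uniform over $N$ sites $S$. Let $\mathbb P_S$ be the law with that bump at $S$, and $\mathbb P_0$ the law with that bump deleted.

Consider a record consisting of the seed and a sequence of pulls with their rewards. Suppose that each pull, and the decision to stop, is determined by what precedes it in the record. Let $n_S$ count the recorded pulls in $S$ made by clients whose objective contains the bump, and suppose that $\sum_Sn_S\le B$. Let $Y_S\ge0$ be functions of the record with $\sum_SY_S\le1$.

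Each pull counted by $n_S$ contributes at most $(c\varepsilon/2)^2/(3/16)\le2c^2\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_S)$, and other pulls contribute nothing. The chain rule and Pinsker's inequality give $\mathbb E_SY_S\le\mathbb E_0Y_S+c\varepsilon\sqrt{\mathbb E_0n_S}$. Averaging over $S$ and using $N\ge4$,
$$\frac1N\sum_S\mathbb E_SY_S\le\frac14+c\sqrt{\varepsilon^2B/N}.\tag{6}$$

**Private bumps.** Take $\varepsilon=T^{-1/(d_{\rm fed}+2)}$, fix a client $m$, and let the free site be its target. Use the whole history as the record, and let $Y_S$ be the fraction of the pulls of $m$ that fall in $S$. Only $f_m$ contains the bump, so $B=T$. By (5), $N\ge\varepsilon^{-d_{\rm fed}}=T\varepsilon^2$.

The right side of (6) is therefore at most $1/2$. Each client misses its target in at least half of its pulls in expectation, so
$$\sup\mathbb E[R(T)]\ge cMT\varepsilon/8=\tfrac c8M\Phi_{d_{\rm fed}}(T).\tag{7}$$

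**Shared bumps.** Let the algorithm stop communicating at $T_0$, and suppose that
$$MT_0\,\varepsilon^{d+2}\le1,\qquad(T-T_0)\,\varepsilon^{d_{\rm sil}+2}\le1.\tag{8}$$
Fix a client $m$ in group $j$, and let the free site be its target. Record everyone's pulls in the first $T_0$ rounds, ordered by round and client, followed by the later pulls of $m$. *Abort* the record just before the number of pulls in $F_j$ during the first $T_0$ rounds would exceed $16MT_0/J$.

Let $Y_S$ be the fraction of the pulls of $m$ that fall in $S$, or $0$ if the record is aborted. We may take $B=16MT_0/J+T-T_0$. By (5), $JN\ge\varepsilon^{-d}$ and $N\ge\varepsilon^{-d_{\rm sil}}$, so (8) gives $\varepsilon^2B/N\le17$.

In any run, at most $J/16$ faces cause an abort, and their groups contain at most $M/8$ clients. By (6), the expected fraction of all pulls that hit their targets is at most
$$\frac18+\frac14+c\sqrt{17}\le\frac12.$$
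Hence $\sup\mathbb E[R(T)]\ge cMT\varepsilon/8$ whenever (8) holds.

Taking $T_0=T$ and $\varepsilon=(MT)^{-1/(d+2)}$, and combining with (7), proves part (i). Taking $\varepsilon=\min\{(MT_0)^{-1/(d+2)},\,T^{-1/(d_{\rm sil}+2)}\}$ proves part (ii). $\square$

**The value of $\Delta$ in Remark 3.3.** If $s>0$ and $M,T$ are large, the instances for part (ii) have $n\ge8$, and hence $\varepsilon\le1/64$. The centres $z_j$ have total variance $\frac D{12}(1-n^{-2})$, and $\min_i|x-z_i|^2\le D/(4n^2)$. So for every $x$,
$$\frac1M\sum_mq_{j(m)}(x)\ge\frac1{2J}\sum_jq_j(x)\ge\frac D{24}\Big(1-\frac4{n^2}\Big)\ge\frac1{32}.$$
Thus $\max\overline f\le\frac12+c(\varepsilon-\frac1{32})$, while $f_m^*\ge\frac12$. Every valid $\Delta$ is therefore at least $c/64$.
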